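# Off-Training-Set Error and the Cost of Confidence in Noise-Free Learning with Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wolpert showed, by averaging over all targets, that a small VC dimension, membership queries, and the option of refusing to guess ("punting") confer no a priori advantage for off-training-set (OTS) error. This paper determines how much of that conclusion survives in the worst-case framework of computational learning theory. Targets are binary and noise-free, the input space is countable, and the sampling distribution is arbitrary but known. The learner is randomized and chooses its m queries.

First consider a learner that keeps a fixed hypothesis unless a query refutes it. For conventional (iid) error, the probability of keeping a hypothesis with error above ε can be held to exp(−εm). For OTS error and the worst sampling distribution, the best possible bound is exp(−(1 + o(1)) min{√(εm), ln m}) as εm → ∞.

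Next suppose the target lies in a known class of VC dimension v ≥ 2, and let ε, δ ≤ 1/16. In the worst case over classes and distributions, OTS error at most ε with probability 1 − δ takes

Θ( v/δ + (v + ln²(1/δ))/ε )

queries. Queries chosen without looking at the answers can be worse by an unbounded factor.

*"… instances, of which we have had no experience, must resemble those, of which we have had experience …"* – the principle questioned by David Hume in *A Treatise of Human Nature*, Book I, part 3, Section 6.

## INTRODUCTION

Computational learning theory suggests that confidence is cheap. To reduce the probability of failure to δ, one pays about ln(1/δ)/ε examples. However, that price is for an error measure that gives credit for the training set. What is the price if only unseen inputs count?

The question arises from section 6 of [Wolpert 1995]. There the no-free-lunch (nfl) theorems are applied to generalizers of small VC dimension, to membership queries, and to punting algorithms. Wolpert concedes one prior-free assurance: for a given target and enough data, a punting algorithm is unlikely both to guess and to be badly wrong. He does not say how unlikely. Nor does he ask whether the negative results persist when the target is known to lie in a small class. This paper answers both questions for binary noise-free targets, with lower bounds and matching algorithms.

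Section 1 explains why these questions are interesting only for learners that choose their queries with some randomness. Section 2 fixes the formalism.

Section 3 treats punting, with no assumption about the target. In the worst case over sampling distributions, the familiar exponent εm is replaced by its square root, until that square root reaches ln m.

Section 4 treats targets in a class of finite VC dimension. It gives the optimal worst-case number of queries up to a constant factor, for every dimension v ≥ 2. It then considers non-adaptive queries, expected error, and individual classes.

Section 5 discusses earlier work, and section 6 lists open problems. The longer proofs are in the appendices.

The lower bounds use sampling distributions whose probabilities decay geometrically. No claim is made that these are typical of practice. They show what any guarantee must cost if it is to hold for every distribution.

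## 1. OFF-TRAINING-SET ERROR FOR SMALL CLASSES

Three elementary examples show that the negative conclusions of [Wolpert 1995] can hold even for a class of VC dimension 1. In each, the class consists of the all-0 function and the functions having a single 1.

i) *Passive sampling can fail.* Take two inputs, one of them extremely rare. A sample of fixed size almost certainly omits the rare input, which is then the whole test set.

ii) *Deterministic queries can fail.* Give the inputs 0, …, m probabilities proportional to 2^(−i). After m queries on the all-0 target, the heaviest unqueried input q has at least half of the unqueried mass. A deterministic learner cannot distinguish that target from the one with a 1 at q. Its OTS error is at least 1/2 on one of the two.

iii) *Fitting the data can fail, however the queries are chosen.* For the same distribution and the all-0 target, consider the generalizer that places a single 1 at q. It has VC dimension 1, no empirical error, and OTS error at least 1/2.

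This leaves learners that randomize their queries and choose their hypotheses with care.

## 2. THE FORMALISM

1) The input space X is countable. The sampling distribution π is positive on X and known to the learner. Outputs are 0 or 1, there is no noise, and the loss is zero-one. Targets φ and hypotheses h are identified with the sets on which they equal 1.

2) An *algorithm with budget m* asks for the value of φ at no more than m inputs. It then outputs a hypothesis or, where this is allowed, punts. Its choices may depend on a random seed and on earlier answers. It is *non-adaptive* if its queries do not depend on the answers.

3) S is the set of queried inputs (Wolpert's d_X), and W = π(X∖S). The OTS error is

C = π((h △ φ)∖S) / W,

with C = 0 if S = X. Multiplying π by a constant does not change C. The algorithm *fails* if it does not punt and C > ε.

4) A target φ *ε-evades* S if φ ∩ S = ∅ and π(φ) > εW.

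5) A *checking algorithm* guesses h = ∅, and punts exactly when one of its answers is 1. This is the punting rule of theorem 16 in [Wolpert 1995], with the queries left free. Any other fixed hypothesis reduces to this one by relabeling.

Only the run in which every answer is 0 matters. So a checking algorithm amounts to a random set S with |S| ≤ m, and it fails when φ ε-evades S. The best assurance available for all sampling distributions is

Δ(m, ε) = sup over (X, π), inf over random S, sup over φ, of P(φ ε-evades S).

6) m(ε, δ, v) is the least budget with the following property. For every X, π, and class H of VC dimension at most v, some algorithm that never punts fails with probability at most δ on each φ ∈ H.

## 3. PUNTING ALGORITHMS

### i) The best prior-free assurance

**Theorem 1** For 0 < ε < 1, as εm → ∞,

ln(1/Δ(m, ε)) = (1 + o(1)) min{√(εm), ln m}.

The lower bound on Δ rests on the following construction, proven in appendix A.

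**Lemma 1** There are constants t₀ and c₀ with the following property. Let t = √(εm), and suppose t₀ ≤ t ≤ ln m. Then there are X, π, and a distribution Q over targets such that every S with |S| ≤ m is ε-evaded with Q-probability at least exp(−t − c₀t^(2/3)). If t ≤ (ln m)/10, then Q can be chosen so that its support, together with ∅, has VC dimension at most 2.

Informally, π falls by a factor e every L inputs, so that W is at least about e^(−m/L). The learner then has two choices.

- It can leave unqueried some inputs that each outweigh εW. Then a single error drawn from π lands on one of them with probability about W.
- It can make up W from lighter inputs. Then at some weight it must leave so many inputs unqueried that a random error set of mass εW fits among them with probability about e^(−εL).

Taking L = √(m/ε) makes both exponents √(εm).

**Proof of theorem 1.** Take X = {0, …, m} and π(i) ∝ ρ^i, with 0 < ρ < 1 − ε. The heaviest unqueried input has mass at least (1 − ρ)W > εW. A uniformly random singleton therefore ε-evades any S with probability at least 1/(m + 1).

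Averaging over S gives Δ ≥ 1/(m + 1). When t ≤ ln m, lemma 1 gives Δ ≥ exp(−(1 + o(1))t) in the same way. Appendix B constructs the matching algorithm. QED.

### ii) Algorithms that may guess anything

Allowing other guesses does not remove the obstruction.

**Lemma 2** Suppose every S with |S| ≤ m is 2ε-evaded with Q-probability at least β. Take any algorithm with budget m that, on the target ∅, guesses with probability at least α. Then it fails with probability at least αβ/2, either on ∅ or on some target in the support of Q.

**Proof.** Fix a seed for which the algorithm guesses on ∅, and let S and h be the result of that run. Either the run fails, or π(h∖S) ≤ εW. In the second case, every φ that 2ε-evades S produces the same run, and

π((h △ φ)∖S) ≥ π(φ) − π(h∖S) > εW.

Averaging over seeds gives P(fail | ∅) + E_Q P(fail | φ) ≥ αβ. QED.

Any target can be relabeled to ∅. So the two examples in the proof of theorem 1, applied with 2ε, give the following.

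**Corollary 1** Let ε < 1/2 and εm → ∞. There is a sampling distribution for which every algorithm with budget m that guesses with probability at least 1/2 on even one target fails, on some target, with probability at least exp(−(1 + o(1)) min{√(2εm), ln m}).

## 4. MEMBERSHIP QUERIES AND VC DIMENSION

Throughout this section ε, δ ∈ (0, 1/16] and ℓ = ln(1/δ).

### i) The optimal number of queries

**Theorem 2** For v ≥ 2, with absolute implied constants,

m(ε, δ, v) = Θ( v/δ + (v + ℓ²)/ε ).

The upper bound also holds for v = 1.

So the examples of section 1 cannot be extended to all query algorithms. On the other hand, the iid bound O((v + ℓ)/ε) fails for OTS error in two separate ways: a term v/δ appears, and ℓ is squared.

The upper bound is proven in appendix C. The lower bound needs one more lemma.

**Lemma 3** Let v ≥ 2, let B be a set of N ≥ v inputs, and put p = v/(4N). Form φ by including each point of B independently with probability p.

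(a) P(|φ| > v) ≤ 1/12.

(b) Condition on an algorithm's seed and answers. If u points of B are unqueried and up ≥ 1/4, then with probability at least 1/5 the hypothesis is wrong on more than up/2 of them.

**Proof.** Chebyshev's inequality bounds the probability in (a) by (v/4)/(1 + 3v/4)² ≤ 1/12.

For (b), the unqueried labels remain independent, and each is guessed wrongly with probability at least p. If up < 2, one error suffices, and there is none with probability at most e^(−1/4). If up ≥ 2, the Chernoff bound shows that at most up/2 errors occur with probability at most e^(−up/8) ≤ e^(−1/4). Finally, 1 − e^(−1/4) > 1/5. QED.

**Proof of the lower bound in theorem 2.** Suppose the budget m suffices. The first two steps use the class of sets with at most v points. An algorithm that receives answers inconsistent with the class may be taken to stop and guess arbitrarily.

*The term v/ε.* Let π be uniform on N = ⌊v/(8ε)⌋ ≥ 2v points, and draw φ as in lemma 3. Then p/2 ≥ ε. If m ≤ N/2, then up ≥ v/8 ≥ 1/4. The target then lies in the class and the algorithm fails, jointly, with probability at least 1/5 − 1/12 > 1/10 > δ. Hence m > N/2 ≥ max{v, v/(32ε)}.

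*The term v/δ.* Let π(i) ∝ 2^(−i) on m + 1 points, and draw φ as in lemma 3. An error at the heaviest unqueried point q is a failure. Given the seed and all labels other than that of q, this error has probability at least p. By Markov's inequality, |φ∖{q}| ≤ v − 1 with probability at least 3/4, and then φ lies in the class. Therefore δ ≥ 3p/4 = 3v/(16(m + 1)), which gives m ≥ v/(7δ).

*The term ℓ²/ε.* For bounded ℓ this follows from the first step, so let ℓ be large. Suppose m ≤ m′ = ⌊ℓ²/(800ε)⌋. Then t = √(2εm′) lies between ℓ/30 and ℓ/20. The second step gives ln m′ ≥ ℓ − ln 4 ≥ ℓ/2, so t ≤ (ln m′)/10.

Apply lemma 1 with 2ε and m′, and then lemma 2 with α = 1. For a class of VC dimension at most 2, they give 2δ ≥ e^(−2t) ≥ e^(−ℓ/10). This is false for large ℓ. QED.

### ii) The value of adaptive queries

The algorithm of appendix C uses its answers to decide which inputs to leave unqueried. This cannot always be avoided.

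**Theorem 3** For v ≥ 2, if only non-adaptive algorithms are allowed in the definition of m(ε, δ, v), the required budget is Ω(vℓ/(ε ln v)).

The proof is in appendix D. The theorem applies in particular to iid sampling from any training distribution, however it is tailored to π.

**Example:** Take ε = δ and v = ⌈ℓ²⌉. Adaptive algorithms need Θ(ℓ²/δ) queries. Non-adaptive ones need Ω(ℓ³/(δ ln ℓ)).

### iii) Expected error

The extra costs above are costs of confidence. They do not appear in expected error.

**Theorem 4** For every π and every class of VC dimension at most v, some non-adaptive algorithm with budget m has E(C) ≤ v/(m + 1) on every target in the class.

**Proof.** If |X| ≤ m, query everything. Otherwise draw x₁, …, x_(m+1) independently from π, starting over until they are all distinct. Query the first m. The resulting sequence is exchangeable. Given its first m points, the last is distributed as π conditioned on X∖S, so it is an OTS test point.

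Now use the one-inclusion predictor of [Haussler et al. 1994]. On any m + 1 distinct points labeled by a member of the class, at most v of its m + 1 leave-one-out predictions are wrong. Exchangeability gives the bound. QED.

### iv) Individual classes

Let H be a class on an arbitrary domain. Let m_H(ε, δ) be the least budget that suffices for its restriction to every countable subset X, with every π on X. Queries are confined to X.

A *star* is a set of points on which H, after relabeling by one of its members, contains ∅ and all singletons. The *star number* is the supremum of the sizes of finite stars [Hanneke and Yang 2015].

**Theorem 5** With implied constants depending on H:

(a) If the star number is finite, m_H = O(ln(1/ε)). This is achieved by a deterministic algorithm that never fails.

(b) If the star number is infinite and the VC dimension is finite, m_H lies between Ω(1/δ + 1/ε) and O(1/δ + ℓ²/ε).

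(c) If the VC dimension is infinite, so is m_H.

The proof is in appendix E. Thus for fixed ε, the cost of confidence for any class is bounded, or proportional to 1/δ, or infinite. It is never logarithmic. Thresholds on the line fall under (a), and intervals fall under (b).

## 5. RELATIONSHIP WITH EARLIER WORK

1) Nothing here conflicts with the nfl theorems. Theorem 1 bounds the joint probability of guessing and erring, not the probability of erring given a guess. The upper bounds of section 4 assume a class. See [Sterkenburg and Grünwald 2021] on such model-relative guarantees.

2) The closest work on OTS guarantees is [Roos et al. 2005]. It bounds the difference between OTS and iid error for passive samples, and the bound is informative when the sample has few repetitions. Example (i) of section 1 shows that some such condition is unavoidable for passive samples. Theorem 2 needs no condition on π, and to my knowledge it is the first optimal bound of that kind.

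3) Transductive learning [Vapnik 1982, Tolstikhin and Lopez-Paz 2016] tests on the unseen part of a randomly split finite pool, with equal weights. The squared logarithm found here comes from unequal weights. A cost of order 1/δ is already familiar when a single item is held back from inspection, for example in quantum state verification [Zhu and Hayashi 2019].

4) For iid error, the optimal passive sample size is Θ((v + ℓ)/ε) [Ehrenfeucht et al. 1989, Hanneke 2016]. Appendix C uses Hanneke's learner as a subroutine.

5) Several tools are borrowed. Using a random set system to keep the VC dimension at 2 follows the ε-net lower bound of [Komlós et al. 1992]. The relation between singletons and missing mass in appendix B goes back to [Good 1953]. The design in theorem 4 is rejective sampling [Hájek 1964]. The halving procedure in appendix E is from [Hegedűs 1995], and its connection with the star number is from [Hanneke and Yang 2015].

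## 6. CONCLUSIONS AND FUTURE WORK

For binary noise-free targets, this paper locates the limit of Wolpert's negative conclusions about VC dimension, queries, and punting. Randomized queries give OTS guarantees for every sampling distribution. In the worst case, however, confidence costs much more than it does for iid error.

Several problems remain:

1) Determine m(ε, δ, 1), and characterize the classes that need the term ℓ²/ε.

2) Find the exact non-adaptive budget.

3) Determine how many unlabeled draws are needed when π is unknown.

4) Find the appropriate analogues for noisy targets.

## APPENDIX A. PROOF OF LEMMA 1

All estimates are for t sufficiently large. Note that ε = t²/m ≤ t²e^(−t).

**The sampling distribution.** Put

γ = t^(−1/3), n = ⌈γt/ε⌉, τ = nε/γ, K = ⌊t²⌋ + 1,

b = (1 + 4γ)t, a = (1 + γ)b.

Then t ≤ τ ≤ (1 + γ)t, a ≤ t + 6γt, and K ≤ n.

Let X consist of levels j = 0, 1, 2, …. Level j has n points, each of mass w_j = γ(1 − γ)^j/n.

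**The targets.** With probability 1/2, Q draws a singleton from π. Otherwise it draws j uniformly from {0, …, K − 1} and k uniformly from {1, …, K}, and returns a uniformly random k-subset of level j.

Fix S with |S| ≤ m. Since m/n ≤ t/γ,

(A.1) W ≥ (1 − γ)^(t/γ + 1) ≥ exp(−t − 3γt).

Let u_j be the number of unqueried points in level j, and put

z_j = w_j/(εW) = (1 − γ)^j/(τW).

The fraction of W lying in level j is εu_j z_j.

**Heavy points.** Suppose the levels with z_j > 1 hold at least a fraction γ of W. Each of their unqueried points, taken as a singleton, ε-evades S. So the Q-probability of evasion is at least γW/2, which is enough by (A.1).

**Light points.** Otherwise,

(A.2) ε Σ_(j: z_j ≤ 1) u_j z_j > 1 − γ.

Call level j *middle* if t^(−2) ≤ z_j ≤ 1, and for such a level put k_j = ⌊1/z_j⌋ + 1 ≤ K. Any k_j unqueried points of that level ε-evade S. A middle level has (1 − γ)^j ≥ τW/t² ≥ e^(−3t), so j ≤ 3t/γ < K.

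The claim is that some middle level satisfies

(A.3) u_j ≥ k_j + n exp(−a/k_j).

Suppose none does. Using 1/k_j ≥ z_j/(1 + z_j), the left side of (A.2) is at most the sum of four contributions.

- The levels with z_j < t^(−2) contribute at most εn t^(−2)/γ = τ/t².
- The terms k_j contribute at most 2Kε, because k_j z_j ≤ 2.
- The exponential terms with γ < z_j ≤ 1 contribute at most τe^(−γb).
- The exponential terms with z_j ≤ γ contribute at most εn Σ_j z_j exp(−bz_j).

Since z_j − z_(j+1) = γz_j, the last contribution is at most (εn/γ) ∫₀^∞ e^(−bz) dz = τ/b. This is at most 1 − 2γ, and the other three contributions are o(γ). That contradicts (A.2), and proves the claim.

For a level satisfying (A.3), a random k_j-subset avoids S with probability at least ((u_j − k_j)/n)^(k_j) ≥ e^(−a). So the Q-probability of evasion is at least e^(−a)/(2K²). This proves the first assertion.

**Reducing the VC dimension.** Now let t ≤ (ln m)/10. Then n ≥ m t^(−4/3) ≥ e^(9t).

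For each of the K² pairs (j, k), draw a list of F = ⌈8ne^a⌉ independent uniform k-subsets of level j. Modify Q so that, given (j, k), it picks uniformly from this list.

Consider a subset U of level j that contains a uniform k-subset with probability at least e^(−a). By the Chernoff bound, U contains fewer than Fe^(−a)/2 members of the list with probability at most e^(−n). There are at most K²2^n triples (j, k, U). So with probability 1 − o(1), the modified Q retains at least half of the evasion bound above, for every S simultaneously.

Each level carries G = KF ≤ n^(6/5) drawn sets, each of size at most K. If three points are shattered, they lie in one level. Moreover, one drawn set contains all three, and three other drawn sets contain the three pairs. A drawn set contains i specified points with probability at most (K/n)^i. The probability that some triple is shattered is therefore at most

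K · n³ · G⁴ · (K/n)⁹ ≤ K¹⁰ n^(−6/5) = o(1).

So some choice of lists has both properties. QED.

## APPENDIX B. THE ALGORITHM FOR THEOREM 1

Fix η ∈ (0, 1). In this appendix put ℓ = (1 − η) min{√(εm), ln m}, and assume ℓ ≥ 2. Let

g = ⌈e^ℓ⌉, n = (√(ℓ/ε) + √(2ℓ))², r = ⌈n/g⌉.

**The queries.** If |X| ≤ rg, query everything. Otherwise divide the rg heaviest points into g groups of r, and call the remaining set T. Rescale π so that the lightest grouped point has weight 1. Define

Φ(s) = Σ_(x∈T) (1 − e^(−sπ(x))),

Φ₁(s) = sΦ′(s) = Σ_(x∈T) sπ(x) e^(−sπ(x)).

Both series may be differentiated term by term, since π is summable. Let λ be the least s ≤ g with Φ₁(s) = n. If there is no such s, let λ = g.

Leave one uniformly chosen group unqueried, and query the other groups. Independently, query each x ∈ T with probability 1 − e^(−λπ(x)).

**The failure probability.** If φ contains a grouped point, it avoids S with probability at most 1/g ≤ e^(−ℓ). If φ ⊆ T and λπ(φ) ≥ ℓ, it avoids S with probability at most e^(−ℓ). For any other φ, evasion requires λW < ℓ/ε.

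If λ = g, this cannot happen, because the unqueried group gives λW ≥ gr ≥ n.

If λ < g, put y_x = λπ(x), and let Z be the sum of y_x over the unqueried points of T. Then Z ≤ λW and E(Z) = n. Since λ is the first point at which Φ₁ reaches n, we have Φ₁′(λ) ≥ 0. This says that

Σ y_x² e^(−y_x) ≤ Σ y_x e^(−y_x) = n.

Using e^(−z) ≤ 1 − z + z²/2 for z ≥ 0, it follows that E(e^(−θZ)) ≤ exp(−θn + θ²n/2) for θ ≥ 0. Hence P(Z ≤ n − √(2nℓ)) ≤ e^(−ℓ). Our choice of n gives n − √(2nℓ) ≥ ℓ/ε.

So every φ evades S with probability at most e^(−ℓ).

**The budget.** Weights in T are at most 1, so Φ(s) ≤ eΦ₁(s) for s ≤ 1. Also Φ₁ ≤ n on [0, λ]. Integrating Φ′(s) = Φ₁(s)/s, the expected number of queries in T is

Φ(λ) ≤ en + n ln g ≤ n(ℓ + 3).

By Bernstein's inequality, the number exceeds (√(n(ℓ + 3)) + √ℓ)² with probability at most e^(−ℓ). In that event, replace S by ∅. The failure probability is now at most 2e^(−ℓ), and the budget is at most

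n + g + (√(n(ℓ + 3)) + √ℓ)².

Here g ≤ m^(1−η) + 1 and √(nℓ) = ℓ/√ε + √2·ℓ ≤ (1 − η)√m + O(ln m). Since ℓ → ∞, the budget is at most (1 − η)²m + o(m), which is eventually below m. As η was arbitrary, this gives the upper bound on Δ. QED.

## APPENDIX C. THE ALGORITHM FOR THEOREM 2

We use the following result of [Hanneke 2016]. There is an absolute constant c ≥ 1 such that every class of VC dimension at most v, where v ≥ 1, has a learner with this property. For every input distribution, every target in the class, and every η ∈ (0, 1), its iid error after N iid examples is at most c(v + ln(1/η))/N with probability at least 1 − η. The learner does not depend on η. Integrating the tail, its expected error is at most 2cv/N.

Let N = ⌈A(v/δ + (v + ℓ²)/ε)⌉, where A is a sufficiently large absolute constant. If |X| ≤ 4N, query everything. Otherwise let U be the 2N heaviest points, V the next 2N, and T the rest. Rescale π so that the lightest point of V has weight 1. Put

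μ(x) = min{π(x), 1}, M = μ(X).

Thus μ counts points on U ∪ V, and equals π on T.

Draw N points independently from μ/M, query them, and apply Hanneke's learner. Its output h is the final hypothesis. With D = h △ φ, we have E(μ(D)) ≤ 2cvM/N. Also, with probability at least 1 − δ/2,

(C.1) μ(D) ≤ εM/(1000c).

All further queries lie in U ∪ V, so the budget is 5N. There are three cases, determined by π alone.

**Case 1: M ≥ 10N.** Query all of U ∪ V. Then W ≥ M − 5N ≥ M/2, and (C.1) gives C ≤ ε.

In the other two cases M < 10N. So E(μ(D)) ≤ 20cv, and (C.1) implies

(C.2) μ(D) ≤ εN/(100c).

**Case 2: M < 10N, and every point of U has weight at least v/δ.** At least N points of U are still unqueried. Choose r = ⌊δN/(40cv)⌋ ≥ 1 of them uniformly, and query the rest of U ∪ V.

The probability that a chosen point lies in D is at most r · 20cv/N ≤ δ/2. If none does, all unqueried errors lie in T, and their mass is at most μ(D). Meanwhile W ≥ rv/δ ≥ N/(80c). So (C.2) gives C ≤ ε.

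**Case 3: neither of the above.** All weights in V now lie in [1, v/δ). Put R = ⌈log₂(v/δ)⌉. For 0 ≤ j < R, let B_j be the set of still unqueried points of V with weight in [2^j, 2^(j+1)), and let n_j = |B_j|. Then Σ n_j ≥ N.

Call j *large* if n_j ≥ N/(4R) and 2^j n_j ≥ N/8. The sets violating the first condition contain at most N/4 points in total, and the same holds for the second. So the large sets contain at least N/2 points. Under (C.2), D therefore has density at most ε/50 in some large set.

From each large B_j, draw s = ⌊N/(8R)⌋ points uniformly with replacement, and query them. Select a large set whose draws show the fewest errors of h. Query all of U ∪ V outside that set.

By the Chernoff bounds, a set of density at most ε/50 shows more than εs/25 errors with probability at most e^(−εs/150). A set of density above ε/10 shows at most εs/20 errors with probability at most e^(−εs/80).

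Since R² = O(v + ℓ²), taking A large ensures εs ≥ 450R. So, given (C.2), the selected set B_j has density at most ε/10, except with probability Re^(−3R) ≤ δ/2.

At most half of B_j has been queried, so W ≥ 2^j n_j/2. The mass of the unqueried errors is at most

(ε/10) 2^(j+1) n_j + εN/100 ≤ 0.28 ε 2^j n_j < εW.

In all three cases the total failure probability is at most δ. QED.

## APPENDIX D. PROOF OF THEOREM 3

Put R = 2 + log₂ v, and let A be a large absolute constant. If ε > 1/(32R), the claim follows from the term v/δ of theorem 2. If ℓ ≤ AR, it follows from the term v/ε. So assume neither holds.

Let n = ⌊v/(32εR)⌋ ≥ v and J = ⌊ℓ/2⌋. For each j ≥ 0, let level j have n points of mass w_j = 2^(−j−1)/n. The class consists of the sets with at most v points.

Suppose a non-adaptive algorithm with budget at most nJ suffices. Fix its seed, which fixes S. Then W ≥ 2^(−J). Let u_j be the number of unqueried points in level j, and put z_j = w_j/(εW).

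Suppose first that the levels with z_j > 2 hold at least half of W. Then a singleton drawn from π will 2ε-evade S with probability at least 2^(−J−1). As in lemma 2, the algorithm fails either on ∅ or on all such singletons.

Suppose instead that those levels hold less than half of W. The levels with z_j < 1/v hold a fraction at most 2εn/v ≤ 1/4. At most R levels have 1/v ≤ z_j ≤ 2, so one of them has εu_j z_j ≥ 1/(4R). For this level,

2^(j+1) ≤ v/(nεW) ≤ 64R · 2^J,

and so j ≤ ℓ − 1.

Draw φ on this level as in lemma 3, with p = v/(4n). Then u_j p z_j ≥ 2. In particular u_j p ≥ 1, and more than u_j p/2 errors have mass above εW. So with probability at least 1/10, φ lies in the class and the algorithm fails. If the level is instead drawn uniformly from the first ⌊ℓ⌋ levels, that probability is at least 1/(10ℓ).

We have used three distributions over targets, none of which depends on the seed: the target ∅, a random singleton, and a random sparse set in a random level. Adding their failure probabilities within the class and averaging over seeds gives

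3δ ≥ min{2^(−J−1), 1/(10ℓ)}.

This is false when A is large. So the budget exceeds nJ = Ω(vℓ/(ε ln v)). QED.

## APPENDIX E. PROOF OF THEOREM 5

(a) Let σ be the star number. The VC dimension v is at most σ. We first show how to determine the target on any finite set P with few queries.

Let g be the pointwise majority of the patterns of H on P that agree with the answers so far. Choose a set Z ⊆ P as follows.

- If g is a pattern of H, let Z be a minimal set on which no other pattern agrees with g. By minimality, each z ∈ Z has a pattern that differs from g, within Z, only at z. So Z is a star.
- Otherwise, let Z be a minimal set on which no pattern agrees with g. Again each z ∈ Z has a pattern that differs from g, within Z, only at z. So deleting any one point of Z leaves a star.

In both cases |Z| ≤ σ + 1. Query Z. Either the answers identify the target's pattern as g, or they eliminate at least half of the remaining patterns. By Sauer's lemma, repeating this determines the target on P with at most

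q = (σ + 1)(1 + v log₂(|P| + 1))

queries.

Now let N = ⌈A/ε⌉, where A is a large constant depending on H. If |X| ≤ N, take P = X. Otherwise rescale π so that the Nth heaviest point has weight 1, and put μ = min{π, 1} and M = μ(X) ≥ N.

By the ε-net theorem [Haussler and Welzl 1987], some set of O((v/ε) ln(1/ε)) points meets every disagreement set of two members of H whose μ-mass exceeds εM/2. Let P consist of these points and the N heaviest points. Then q = O(ln(A/ε)), so q ≤ N/2 for large A.

Output a member of H that agrees with the target on P. Its errors lie where π = μ, and have mass at most εM/2. Since W ≥ M − q ≥ M/2, we have C ≤ ε.

(b) The upper bound is theorem 2. For the lower bound, let X be a star and let Q be uniform on its singletons.

With m + 1 points and π(i) ∝ 2^(−i), every S is 2ε-evaded with probability at least 1/(m + 1). Lemma 2 then gives m + 1 ≥ 1/(2δ).

With π uniform on N = ⌊1/(4ε)⌋ points and m ≤ N/2, every S is 2ε-evaded with probability at least 1/2. Lemma 2 would then give δ ≥ 1/4. So m > N/2.

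(c) Arbitrarily large sets are shattered. So the first step of the lower bound in theorem 2 applies for every v. QED.

## REFERENCES

Ehrenfeucht, A., Haussler, D., Kearns, M., and Valiant, L. (1989). A general lower bound on the number of examples needed for learning. *Information and Computation* 82.

Good, I. J. (1953). The population frequencies of species and the estimation of population parameters. *Biometrika* 40.

Hájek, J. (1964). Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Annals of Mathematical Statistics* 35.

Hanneke, S. (2016). The optimal sample complexity of PAC learning. *Journal of Machine Learning Research* 17.

Hanneke, S., and Yang, L. (2015). Minimax analysis of active learning. *Journal of Machine Learning Research* 16.

Haussler, D., Littlestone, N., and Warmuth, M. (1994). Predicting {0,1}-functions on randomly drawn points. *Information and Computation* 115.

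Haussler, D., and Welzl, E. (1987). ε-nets and simplex range queries. *Discrete and Computational Geometry* 2.

Hegedűs, T. (1995). Generalized teaching dimensions and the query complexity of learning. *COLT*.

Komlós, J., Pach, J., and Woeginger, G. (1992). Almost tight bounds for ε-nets. *Discrete and Computational Geometry* 7.

Roos, T., Grünwald, P., Myllymäki, P., and Tirri, H. (2005). Generalization to unseen cases. *NIPS* 18.

Sterkenburg, T., and Grünwald, P. (2021). The no-free-lunch theorems of supervised learning. *Synthese* 199.

Tolstikhin, I., and Lopez-Paz, D. (2016). Minimax lower bounds for realizable transductive classification. arXiv preprint.

Vapnik, V. (1982). *Estimation of Dependences Based on Empirical Data*. Springer.

Wolpert, D. H. (1995). Off-training set error and a priori distinctions between learning algorithms. Santa Fe Institute working paper.

Zhu, H., and Hayashi, M. (2019). Efficient verification of pure quantum states in the adversarial scenario. *Physical Review Letters* 123.
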